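# How Sampler Noise Amplifies Bounded Field Errors on Gaussian Mixtures: Subset Sums, Curved Paths and a Sharp $2^M$ Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Raising the stochasticity level $\epsilon$ of an interpolant sampler suppresses its velocity error and amplifies its score error. We determine how large this amplification can be in total variation. The target is a mixture of $M$ unit-covariance Gaussians, the field errors are uniformly bounded, and the sampler runs in continuous time. The path-space factor $\sqrt\epsilon$ can be replaced by $O\big(N\sqrt{\log(1+\epsilon/N^2)}\big)$, where $N$ is the number of distinct nonzero *subset sums* of the mixture weights. This holds in every dimension, at every separation, and however the modes move. For equal weights $N=M$, and when the velocity error is the larger one, we give a matching example that defeats every noise schedule at once. For unequal weights $N$ can be exponential, and so can the amplification. At levels $\epsilon\ge M^{CM}$, we construct a curved path on which a constant score error of size $8\cdot2^{-M}/\sqrt{\log\epsilon}$ changes the output by a constant. This threshold is optimal up to an absolute factor. On the straight path, the amplification is $O(M\log^2(e+\epsilon))$ for all weights.

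## 1 Introduction

A stochastic interpolant supplies a velocity and a score, and with them one sampler for each noise level (Albergo et al., 2025). With exact fields these samplers all return the same law. The STIR paper (Anonymous, 2027) uses this freedom in recommendation. It models a user as a vector of weights over Gaussian modes shared by the catalog, and gives each user a level that balances the errors of the two learned fields.

Neither of its two guarantees uses the mixture structure. Its Theorem 6 assumes strongly log-concave marginals, which excludes a user with two separated interests. Its Theorem 11 is the general KL bound, which ignores the modes and lets the effect of a score error grow like $\sqrt\epsilon$. We ask how far the guarantee can be improved for a user with $M$ modes. The answer depends on both the weights and the path.

- **A bound through subset sums.** On every path, a bounded error is amplified by $O\big(N\sqrt{\log(1+\epsilon/N^2)}\big)$, where $N\le 2^M-1$ counts the subset sums of the user's weights (Thm. 3).
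- **An exponential example.** The order $2^M\sqrt{\log\epsilon}$ is attained in the plane, on a curved path, once $\epsilon\ge M^{CM}$. Rare modes carry probability between two dominant ones, and each additional rare mode nearly doubles the bias (Thm. 4).
- **A reason to prefer the straight path.** There the amplification is $O(M\log^2(e+\epsilon))$, with no lower bound on the weights (Thm. 5).
- **The limit of choosing a level per user.** For equal weights and a velocity error at least as large as the score error, we find the minimax error over all schedules up to a constant (Thm. 6).

App. A discusses earlier work and the ideas we borrow.

## 2 Problem Formulation

We fix one user and drop the history from the notation. Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line.

**Definition 1 (Mixture path).** *Let $\pi$ be a probability vector and let $\mu_1,\dots,\mu_M:[0,1]\to\mathbb R^d$ be smooth curves starting at the origin. Write $\gamma_m$ for the density of $\mathcal N(\mu_m(t),I_d)$. The marginal, the posterior weights, the velocity and the score are*

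$$\rho_t=\sum_m\pi_m\gamma_m,\qquad w_m=\frac{\pi_m\gamma_m}{\rho_t},\qquad b=\sum_m w_m\dot\mu_m,\qquad s=-x+\sum_m w_m\mu_m .$$

*The path is* straight *if $\mu_m(t)=t\mu_m(1)$ for all $m$.*

These are the fields of the interpolant

$$x_t=(1-t)x_0+tx_1+\sqrt{2t(1-t)}\,z+\big(\mu_m(t)-t\mu_m(1)\big),$$

where $m\sim\pi$, $x_1\sim\mathcal N(\mu_m(1),I_d)$, and $x_0,z$ are independent standard Gaussians. The straight case is STIR's linear interpolant with envelope amplitude $\sqrt2$. A curved path lets the route depend on the item's mode, and lies outside STIR's affine subfamily.

**Assumption 2 (Bounded errors).** *The learned fields are measurable, with $|\hat b-b|\le a_b$ and $|\hat s-s|\le a_s$ everywhere.*

At a level $\epsilon>0$, the learned sampler is

$$\mathrm dX_t=(b+\epsilon s+u)\,\mathrm dt+\sqrt{2\epsilon}\,\mathrm dW_t,\qquad X_0\sim\rho_0, \tag{1}$$

where $u=(\hat b-b)+\epsilon(\hat s-s)$. Thus

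$$|u|\le\epsilon\theta,\qquad \theta:=a_b/\epsilon+a_s .$$

We write $\hat\rho_t$ for the law of $X_t$, which equals $\rho_t$ when $u=0$. We study $\mathrm{TV}(\hat\rho_1,\rho_1)$, which bounds the change in expectation of any $[0,1]$-valued metric of the retrieved list.

Suppose two such diffusions share a level and an initial law, and their drifts differ by a bounded field $\xi$. Girsanov's theorem and Pinsker's inequality give

$$\mathrm{TV}^2\le\frac1{8\epsilon}\int\mathbb E|\xi(t,X_t)|^2\,\mathrm dt, \tag{2}$$

with the expectation along either process. The baseline to improve is therefore $\theta\sqrt{\epsilon/8}$.

**Why Bounded Errors.** A time-averaged squared error $\delta_s$ permits no improvement on Eq. (2), even for one Gaussian. For $\epsilon\ge1$, a constant score error $\sqrt{\epsilon\delta_s}$ on the last $1/\epsilon$ units of time shifts the output by $(1-e^{-1})\sqrt{\epsilon\delta_s}$. A stronger norm is needed before the modes can matter.

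Table 1: Upper bounds on $\mathrm{TV}/\theta$, up to absolute constants, for $M\ge2$ and $\epsilon\ge2$.

| Weights | Path | Amplification | Sharpness |
|---|---|---|---|
| any | any | $\sqrt\epsilon$ | baseline, Eq. (2) |
| equal | any | $M\sqrt{\log(1+\epsilon/M^2)}$ | attained on the straight path |
| any | straight | $M\log^2\epsilon$ | up to logarithms, for $\epsilon\ge M^2$ |
| any | any | $2^M\sqrt{\log\epsilon}$ | attained for $\epsilon\ge M^{CM}$ |

## 3 What the Weights Control

### 3.1 One Bound for Every Path

Let $N(\pi)$ be the number of distinct nonzero values of $\sum_{m\in S}\pi_m$ over $S\subseteq\{1,\dots,M\}$.

**Theorem 3 (Subset-Sum Bound; Proof in App. C.1).** *For every mixture path and every $\epsilon>0$, under Assumption 2 and with $N=N(\pi)$,*

$$\mathrm{TV}(\hat\rho_1,\rho_1)\le 11\,\theta\,N\sqrt{\log(1+\epsilon/N^2)} .$$

The dimension, the separation of the modes and their speed do not appear. Equal weights give $N=M$. Weights that are empirical frequencies from a history of length $T$ give $N\le T$.

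Subset sums enter because a set can have a very small boundary only if its mass is close to that of a union of modes. A bias can build up across such a boundary without diffusing away. In the proof, each possible mass is charged once for the whole run.

### 3.2 The Exponential Is Attained

At one instant, a nested family of sets passes through at most $M$ nonempty unions of modes. This suggests that $N$ could be replaced by $M$. It cannot, because moving modes can use different unions at different times.

**Theorem 4 (Exponential Amplification; Proof in App. C.2).** *There is an absolute constant $C$ with the following property. For every $M\ge2$ and $\epsilon\ge M^{CM}$, there is a mixture path in $\mathbb R^2$, with weights depending only on $M$, such that the fields*

$$\hat b=b,\qquad \hat s=s+\frac{2^{3-M}}{\sqrt{\log\epsilon}}\,(1,0)$$

*give $\mathrm{TV}(\hat\rho_1,\rho_1)\ge1/20$.*

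By Thm. 3, no score error below $c\,2^{-M}/\sqrt{\log\epsilon}$ can have this effect. The worst-case tolerance in this range of levels is therefore $\Theta(2^{-M}/\sqrt{\log\epsilon})$.

The construction has two dominant modes and $M-2$ rare modes of total weight $O(1/M)$. When two modes meet, the score error tilts their odds slightly. A much lighter mode that shuttles between them collects this tilt at both ends of its trip, which nearly doubles it. Each of those two meetings can in turn be replaced by a still lighter shuttle, as in the Tower of Hanoi.

The effect is specific to the user. With the same modes, path, level and error, a user with equal weights suffers an error of at most $88M2^{-M}$, by Thm. 3.

## 4 Determining the Path and the Level

### 4.1 The Path

STIR selects the straight path for its transport cost. The next result gives a second reason.

**Theorem 5 (Straight Path; Proof in App. C.3).** *On a straight mixture path, for all weights and every $\epsilon>0$, under Assumption 2,*

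$$\mathrm{TV}(\hat\rho_1,\rho_1)\le C\,\theta\,M\log^2(e+\epsilon).$$

Take the target and the error of Thm. 4 at $\epsilon=M^{CM}$. Straightening the path reduces the output error from at least $1/20$ to at most $2^{-M}\operatorname{poly}(M)$.

### 4.2 The Stochasticity Level

**Theorem 6 (Minimax Error Over Schedules; Proof in App. C.4).** *Let $M\ge2$, let the weights be equal, and let $a_b\ge a_s>0$. Put*

$$\epsilon^\star=a_b/a_s,\qquad E^\star=\min\Big\{1,\ a_sM\sqrt{\log(1+\epsilon^\star/M^2)}\Big\}.$$

(a) Upper bound. *On every mixture path, under Assumption 2, the constant level $\epsilon^\star$ gives $\mathrm{TV}(\hat\rho_1,\rho_1)\le22E^\star$.*

(b) Lower bound. *There is one straight mixture path in $\mathbb R$ on which the fields $\hat b=b+a_b$ and $\hat s=s+a_s$ give $\mathrm{TV}(\hat\rho_1,\rho_1)\ge cE^\star$ for every continuous schedule $\epsilon(t)\ge0$.*

The ratio rule of Albergo et al. (2025) is thus minimax optimal here up to a constant, even against a schedule chosen with full knowledge of the target and the errors. Its error improves on the path-space value $\sqrt{a_ba_s}$ when $\epsilon^\star\gg M^2$. Taking $a_s=\theta/2$ and $a_b=\epsilon\theta/2$ also shows that Thm. 3, capped at $1$, is sharp for equal weights at every $\epsilon\ge1$.

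This limits the worst-case value of personalization. Consider equal-weight users with $\epsilon^\star\ge M^2$, and serve them all at the largest of their levels, $\epsilon_{\max}$. By Thm. 3, each user's error is at most $C\sqrt{\log\epsilon_{\max}}$ times that user's own minimax error.

## 5 Conclusion

For Gaussian mixtures with bounded field errors, the cost of noise grows only like $\sqrt{\log\epsilon}$. At large levels its worst-case coefficient has order $M$ for equal weights and order $2^M$ in general, and the straight path removes the exponential at a polylogarithmic cost. We have not shown that $N(\pi)$ is the right coefficient for each individual weight vector. We also leave open whether $\log^2$ in Thm. 5 can be lowered to $\sqrt{\log}$.

## References

M. S. Albergo, N. M. Boffi, and E. Vanden-Eijnden. Stochastic interpolants: A unifying framework for flows and diffusions. *JMLR*, 2025.

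Anonymous. Unified framework for generative sequential recommendation. Under review at ICLR, 2027.

J.-B. Bardet, N. Gozlan, F. Malrieu, and P.-A. Zitt. Functional inequalities for Gaussian convolutions of compactly supported measures: explicit bounds and dimension dependence. *Bernoulli*, 2018.

C. Borell. The Brunn–Minkowski inequality in Gauss space. *Invent. Math.*, 1975.

M. Braverman, A. Rao, R. Raz, and A. Yehudayoff. Pseudorandom generators for regular branching programs. *SIAM J. Comput.*, 2014.

J. Brody and E. Verbin. The coin problem and pseudorandomness for branching programs. *FOCS*, 2010.

Y. Cao, J. Chen, Y. Luo, and X. Zhou. Exploring the optimal choice for generative processes in diffusion models: Ordinary vs stochastic differential equations. *NeurIPS*, 2023.

B. Chazelle. The total $s$-energy of a multiagent system. *SIAM J. Control Optim.*, 2011.

G. Giapitzakis, A. Moitra, A. Risteski, and D. Rohatgi. Error accumulation in reverse diffusion with an imperfect score: beyond path-space analyses. arXiv:2611.23617, 2026.

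F. Koehler, H. Lee, and T.-D. Vuong. Efficiently learning and sampling multimodal distributions with data-based initialization. arXiv:2411.09117, 2024.

L. Lovász and M. Simonovits. The mixing rate of Markov chains, an isoperimetric inequality, and computing the volume. *FOCS*, 1990.

C. A. O'Cinneide. Entrywise perturbation theory and error analysis for Markov chains. *Numer. Math.*, 1993.

B. P. Schaeffer, R. M. S. Rosa, and G. Valle. The effect of stochasticity in score-based diffusion sampling: a KL divergence analysis. arXiv:2506.11378, 2025.

V. N. Sudakov and B. S. Tsirelson. Extremal properties of half-spaces for spherically invariant measures. *Zap. Nauchn. Sem. LOMI*, 1974.

G. Talenti. Elliptic equations and rearrangements. *Ann. Scuola Norm. Sup. Pisa*, 1976.

# Part A - Context

## A Related Work

**Noise and Field Errors.** Albergo et al. (2025) prove the general KL bound and derive the ratio rule from it. Cao et al. (2023) study the leading-order error at zero and at large noise. Schaeffer et al. (2025) obtain contraction through log-Sobolev constants. For multimodal Langevin sampling, Koehler et al. (2024) control the score error by Girsanov's theorem, so their KL bound grows linearly in time.

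The closest improvement on path-space bounds is due to Giapitzakis et al. (2026). For the standard reverse SDE, they replace the square root of the horizon, to leading order, by the square root of the logarithm of the target's Poincaré constant. They need only mean-square errors at each time, which is weaker than Assumption 2. However, their level is fixed, and the Poincaré constant is already unbounded over two-mode targets. Like them, we start from the backward equation. We estimate the gradient of its solution in $L^1$ rather than $L^2$, which is what makes a bound uniform in the separation possible.

**Finite-State Analogues.** O'Cinneide (1993) shows that relative errors in a Markov chain change its stationary law by an amount linear in the number of states. Our quantity $\mathcal W$ below is modeled on the weight of a branching program, which Braverman et al. (2014) bound linearly in the width for regular programs. That is the discrete counterpart of equal weights. Recursive amplification appears in Brody & Verbin (2010) for general branching programs, and recursive lower bounds for averaging systems appear in Chazelle (2011). Thm. 4 realizes such a recursion inside a marginal-preserving diffusion, and Thm. 3 matches it.

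**Rearrangement.** Lemma 8 follows the level-set method of Talenti (1976). The curve $Q$ in App. C.1 is the one used by Lovász & Simonovits (1990) to study mixing.

# Part B - Proofs

## B Proofs of the Lemmas

Write $\mathbb E_t$ for expectation under $\rho_t$ and $\|\cdot\|_r$ for the corresponding $L^r$ norm. Put $D=\partial_t+b\cdot\nabla$ and $Lg=\rho_t^{-1}\nabla\cdot(\rho_t\nabla g)$. Then

$$\tfrac{\mathrm d}{\mathrm dt}\mathbb E_tg=\mathbb E_tDg,\qquad \mathbb E_t[g\,Lk]=-\mathbb E_t[\nabla g\cdot\nabla k].$$

A *test function* is a smooth $f\le1$ with bounded derivatives and $\inf f>0$. Given $t_1\in(0,1]$, let $\varphi_t(x)=\mathbb E[f(X_{t_1})\mid X_t=x]$ under the exact sampler. It solves $D\varphi=-\epsilon L\varphi$, and its mean $p=\mathbb E_t\varphi_t$ is constant in time.

The exact drift is $-\epsilon x$ plus a bounded field with bounded spatial derivatives of every order. Hence $\varphi$ has bounded spatial derivatives, which justifies the integrations by parts below. For smooth $\Psi$,

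$$\tfrac{\mathrm d}{\mathrm dt}\mathbb E_t\Psi(\varphi)=\epsilon\,\mathbb E_t\big[\Psi''(\varphi)|\nabla\varphi|^2\big]. \tag{3}$$

Taking $\Psi(y)=y^2$ and $\Psi(y)=y\log y$ gives

$$\epsilon\int_0^{t_1}\|\nabla\varphi\|_2^2\,\mathrm dt\le\frac{\|f\|_2^2}2\le\frac p2,\qquad \epsilon\int_0^{t_1}\mathbb E_t\frac{|\nabla\varphi|^2}{\varphi}\,\mathrm dt\le p\log\frac1p. \tag{4}$$

Define the *weight* of $f$ by $\mathcal W(f)=\epsilon\int_0^{t_1}\mathbb E_t|\nabla\varphi|\,\mathrm dt$.

### B.1 From Weight to Error

**Lemma 7.** *Let $0<\delta\le1/4$. Suppose that $\mathcal W(f)\le Kp$ for every $t_1$ and every test function of mean $p\ge\delta$. Then $\mathrm{TV}(\hat\rho_1,\rho_1)\le2\theta K+\theta\sqrt{\epsilon\delta}$.*

*Proof.* We may assume $2\theta K<1$. For a square-integrable field $\xi$, define $R[\xi]_{t_1}\in L^2(\rho_{t_1})$ by

$$\mathbb E_{t_1}\big[f\,R[\xi]_{t_1}\big]=\int_0^{t_1}\mathbb E_t[\xi\cdot\nabla\varphi]\,\mathrm dt .$$

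The first inequality of Eq. (4) holds for all bounded smooth $f$ with bounded derivatives. So $R$ is well defined, and

$$\|R[\xi]_{t_1}\|_2^2\le\frac1{2\epsilon}\int_0^{t_1}\|\xi_t\|_2^2\,\mathrm dt. \tag{5}$$

Consider a sampler with a bounded drift error $\tilde u$. Its density ratio $h_t$ with respect to $\rho_t$ is bounded in $L^2$ by Girsanov's theorem. By Itô's formula applied to $\varphi$, it solves $h=1+R[\tilde uh]$. By Eq. (5) and Grönwall's inequality, this equation has only one $L^2$-bounded solution.

We now damp the error where the density ratio is large. Let $\operatorname{clip}$ be the projection onto $[0,2]$. By Eq. (5), Picard iteration gives an $L^2$-bounded solution of

$$h=1+R[u\operatorname{clip}(h)].$$

Set $\tilde u=u\operatorname{clip}(h)/h$ where $h>0$, and $\tilde u=0$ elsewhere. By the uniqueness above, $\tilde\rho_t=h_t\rho_t$ is the law of the sampler with error $\tilde u$.

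Since $|u\operatorname{clip}(h)|\le2\epsilon\theta$, we have $|\tilde\rho_{t_1}(f)-\rho_{t_1}(f)|\le2\theta\mathcal W(f)$. Approximating indicators by test functions gives

$$|\tilde\rho_t(A)-\rho_t(A)|\le2\theta K\rho_t(A)\qquad\text{whenever }\rho_t(A)>\delta. \tag{6}$$

This applies to every set or to its complement, so $\mathrm{TV}(\tilde\rho_1,\rho_1)\le2\theta K$.

Let $A_t=\{h_t>2\}$. Since $2\theta K<1$, Eq. (6) forces $\rho_t(A_t)\le\delta$. Applying Eq. (6) to supersets of $A_t$ whose mass decreases to $\delta$ gives $\tilde\rho_t(A_t)\le2\delta$. Up to a $\tilde\rho_t$-null set, $u$ and $\tilde u$ differ only on $A_t$, and there by at most $\epsilon\theta$. Eq. (2) now gives $\mathrm{TV}(\tilde\rho_1,\hat\rho_1)\le\theta\sqrt{\epsilon\delta}$. □

### B.2 A Level-Set Inequality

Let $\nu$ be a smooth positive probability density, and let $\varphi$ be smooth with bounded gradient. For a regular value $y$, define the mass, the perimeter and the flux

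$$F(y)=\nu(\varphi>y),\qquad P(y)=\int_{\{\varphi=y\}}\nu,\qquad \ell(y)=\int_{\{\varphi=y\}}|\nabla\varphi|\,\nu ,$$

where the last two integrals are against surface measure.

**Lemma 8.** *Let $G\subset(0,1)$ be a Borel set, and let $I>0$ and $\Lambda\ge0$ be measurable on $G$. Suppose that $P(y)\ge I(F(y))$ and $\ell(y)\le\Lambda(F(y))$ at every regular value with $F(y)\in G$. Then*

$$\mathbb E_\nu|\nabla\varphi|\le\int_G\frac{\Lambda(q)}{I(q)}\,\mathrm dq+\sqrt{1-|G|}\;\|\nabla\varphi\|_{L^2(\nu)} .$$

*Proof.* Almost every value is regular, by Sard's theorem. By the coarea formula, $g(y)=\int_{\{\varphi=y\}}\nu/|\nabla\varphi|$ is the density of the law of $\varphi$ restricted to $\{\nabla\varphi\ne0\}$. This is a nonatomic part of the law of $\varphi$, so its image under $F$ is dominated by Lebesgue measure on $(0,1)$.

Cauchy–Schwarz gives $P^2\le\ell g$. Hence

$$\mathbb E_\nu\big[|\nabla\varphi|\mathbf 1_{F(\varphi)\in G}\big]=\int_{F(y)\in G}P\,\mathrm dy\le\int_{F(y)\in G}\frac{\Lambda(F)}{I(F)}\,g\,\mathrm dy\le\int_G\frac\Lambda I .$$

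The set $\{\nabla\varphi\ne0,\ F(\varphi)\notin G\}$ has mass at most $1-|G|$. Cauchy–Schwarz on that set gives the second term. □

We use the lemma with two standard facts. First, for $\nu=\rho_t$ the divergence theorem gives

$$\ell(y)=-\mathbb E_t[\mathbf 1_{\varphi>y}L\varphi]. \tag{7}$$

The second is the Gaussian isoperimetric inequality (Sudakov & Tsirelson, 1974; Borell, 1975). Under a unit-covariance Gaussian, a smooth set of mass $q$ has perimeter at least $I_\gamma(q)=\Phi'(\Phi^{-1}(q))$, where $\Phi$ is the normal distribution function. The function $I_\gamma$ is concave, and for $0<\kappa<1/2$,

$$\int_\kappa^{1-\kappa}\frac{\mathrm dq}{I_\gamma(q)}=2\Phi^{-1}(1-\kappa)\le\sqrt{8\log(1/\kappa)} . \tag{8}$$

### B.3 The Shuttle Recursion

For $M\ge2$, set $\eta=1/(4M)$ and $\lambda=2^{2-M}$. Choose the weights

$$\pi_k=\pi_M\,\eta^{M-1-k}\qquad(1\le k\le M-1). \tag{9}$$

Normalization gives $\pi_{M-1}=\pi_M\ge7/15$.

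For a law $\alpha$ on a subset of the modes, let $K_\alpha$ be the stochastic matrix that resamples from $\alpha$ on that subset and fixes all other states. The *move* $(i,j)$ is $K_\alpha$ for the law on $\{i,j\}$ proportional to $(\pi_i,e^\lambda\pi_j)$.

**Lemma 9.** *Some product of at most $M^{CM}$ moves sends $\pi$ to a law $q$ with $\mathrm{TV}(q,\pi)\ge0.08$.*

*Proof.* Fix an integer $n\ge2$. We prove the following claim by induction on $k=0,\dots,M-2$.

*Claim.* For distinct $i,j$ with $\min(i,j)=k+1$, there is a law $\zeta$ on $\{1,\dots,k,i,j\}$ such that:

1. The ratio $h=\zeta/\pi$ is smallest at $i$ and largest at $j$.
2. The gain $\log(h_j/h_i)$ lies in $[(1-2\eta)^k2^k\lambda,\ 2^k\lambda]$.
3. Some product of $(2n)^k$ moves is within $r_k$ of $K_\zeta$ in the total variation of every row, where $r_0=0$ and $r_k=2nr_{k-1}+e^{-\eta(n-1)/4}$.

For $k=0$, take the move $(i,j)$. For $k\ge1$, let $\alpha$ and $\beta$ be the laws given at stage $k-1$ for the pairs $(i,k)$ and $(k,j)$. Call their ratios $h^\alpha,h^\beta$ and their gains $G_\alpha,G_\beta$. Since $(1-2\eta)^M\ge1/2$, the two gains are within a factor $2$ of each other. Both are at most $1/2$.

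**The Stationary Law.** Put $U=\{1,\dots,k\}$. Let $\zeta$ be proportional to $\alpha_i/\alpha(U)$ at $i$, and to $\beta/\beta(U)$ on $U\cup\{j\}$. Applying $K_\alpha$ to this unnormalized measure replaces its restriction to $U$ by $\alpha/\alpha(U)$ and changes nothing else. Applying $K_\beta$ then restores it. So $\zeta$ is stationary for $K_\alpha K_\beta$.

**The Gain.** Let a bar denote the $\pi$-weighted average over $U$. Up to a common factor, $h_i=h^\alpha_i/\bar h^\alpha$, and $h_m=h^\beta_m/\bar h^\beta$ for $m\in U\cup\{j\}$. Mode $k$ carries at least a fraction $1-\eta$ of $\pi(U)$. By property 1 for $\alpha$ and $\beta$,

$$e^{(1-\eta)G_\alpha}\le\frac{\bar h^\alpha}{h_i^\alpha}\le e^{G_\alpha},\qquad 1\le\frac{\bar h^\beta}{h_k^\beta}\le1+\eta(e^{G_\beta}-1)\le e^{2\eta G_\beta}.$$

Consequently, for $m\in U$,

$$-G_\alpha\le\log h_i\le-(1-\eta)G_\alpha\le-2\eta G_\beta\le\log h_m\le\log h_j,$$

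and $(1-2\eta)G_\beta\le\log h_j\le G_\beta$. This proves properties 1 and 2.

**Convergence.** Start anywhere in $U\cup\{i,j\}$. After each application of $K_\alpha$, the law is a mixture of $\alpha$ and the point mass at $j$. The mixture coefficients follow a two-state chain with second eigenvalue $\beta_j-\alpha(U)\beta_j=\alpha_i\beta_j$.

If $i=k+1$, then $\alpha_k/\alpha_i\ge\eta$. If $j=k+1$, then $\beta_k/\beta_j\ge\eta/2$. In both cases $\alpha_i\beta_j\le(1+\eta/2)^{-1}\le e^{-\eta/4}$. So $(K_\alpha K_\beta)^n$ is within $e^{-\eta(n-1)/4}$ of $K_\zeta$. Replacing its $2n$ factors by their approximations proves property 3.

**Conclusion.** Take $k=M-2$, $(i,j)=(M-1,M)$ and $n=C_1M^3$, with $C_1$ a large absolute integer. Then

$$r_{M-2}\le(2n)^Me^{-(n-1)/(16M)}\le0.01 .$$

The law $\zeta$ now charges every mode, so $\pi K_\zeta=\zeta$. Its gain is at least $1/2$, and $\zeta_M\ge\pi_M$ by property 1. Since $\pi_{M-1}=\pi_M$,

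$$\mathrm{TV}(\zeta,\pi)\ge\tfrac12(\zeta_M-\zeta_{M-1})\ge\tfrac7{30}(1-e^{-1/2})>0.09 .$$

Subtracting $r_{M-2}$ finishes the proof. □

## C Proofs of the Theorems

### C.1 Proof of Theorem 3

If $\epsilon<4N^2$, Eq. (2) suffices, because $\log(1+x)\ge0.4x$ on $[0,4]$. Otherwise put $\delta=N^2/\epsilon\le1/4$ and $\kappa=\delta^2$. Fix $t_1$ and a test function of mean $p\ge\delta$.

**The Perimeter.** Let $0=v_0<\dots<v_N=1$ be the subset sums. Consider a smooth set of $\rho_t$-mass $q\in(v_k,v_{k+1})$, with mass $q_m$ under component $m$. Its perimeter is at least $\sum_m\pi_mI_\gamma(q_m)$.

This expression is concave in $(q_m)$. Its minimum over $\{(q_m)\in[0,1]^M:\sum_m\pi_mq_m=q\}$ is attained at a vertex, where at most one coordinate is fractional. Exactly one is, because $q$ is not a subset sum. The minimum therefore equals $J(q-v,v'-q)$ for two subset sums $v<q<v'$, where

$$J(x,y)=(x+y)\,I_\gamma\big(x/(x+y)\big).$$

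The function $J$ is concave and nonnegative on the positive quadrant, so it is nondecreasing in each variable. At every time, the perimeter is thus at least

$$I(q):=J(q-v_k,\ v_{k+1}-q).$$

Form $G$ by deleting a fraction $\kappa$ from both ends of each interval $[v_k,v_{k+1}]$. Then $1-|G|=2\kappa$. Rescaling each interval to $[0,1]$ and using Eq. (8) gives

$$\int_G\frac{\mathrm dq}{I(q)}\le4N\sqrt{\log(1/\delta)} .$$

**The Flux.** Define

$$A(t,y)=\mathbb E_t(\varphi_t-y)_+,\qquad Q(t,q)=\min_{0\le y\le1}\{qy+A(t,y)\}.$$

Eq. (3), applied to smooth convex approximations of $(\cdot-y)_+$, shows that $A$ and $Q$ are nondecreasing in $t$. Also $0\le Q\le p$. Put

$$\epsilon\Lambda_t(q)=\liminf_{n\to\infty}n\big(Q(t,q)-Q(t-1/n,q)\big)\ge0 .$$

By monotonicity, $\epsilon\int_0^{t_1}\Lambda_t(q)\,\mathrm dt\le p$ for every $q$.

Let $y$ be a regular value of $\varphi_t$ with $F(y)=q\in G$. The function minimized in $Q(t,q)$ is convex and has derivative $q-F(y)=0$ at $y$, so $y$ is a minimizer. Hence

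$$Q(t,q)-Q(t-1/n,q)\ge A(t,y)-A(t-1/n,y).$$

The level set $\{\varphi_t=y\}$ is null, so $\partial_tA(t,y)=\mathbb E_t[\mathbf 1_{\varphi>y}D\varphi]=\epsilon\ell(y)$ by Eq. (7). It follows that $\ell(y)\le\Lambda_t(F(y))$.

**Conclusion.** Apply Lemma 8 at each time, integrate, and use Eq. (4):

$$\mathcal W(f)\le4Np\sqrt{\log(1/\delta)}+\sqrt{\kappa\epsilon p}\le Np\big(4\sqrt{\log(1/\delta)}+1\big).$$

The last step uses $\kappa\epsilon=\delta N^2\le pN^2$. Lemma 7 now gives

$$\mathrm{TV}(\hat\rho_1,\rho_1)\le\theta N\big(8\sqrt{\log(1/\delta)}+3\big)\le11\,\theta N\sqrt{\log(1/\delta)} .\qquad\square$$

### C.2 Proof of Theorem 4

Use the weights in Eq. (9), and the $n_*$ moves and the law $q$ of Lemma 9. Put

$$\Delta=\tfrac12\sqrt{\log\epsilon},\qquad\theta=\lambda/\Delta,\qquad \mathbf e=(1,0).$$

Then $\theta\mathbf e$ is the score error in the statement. Rescale time to $[0,\epsilon]$. The level becomes $1$, and the drift becomes

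$$-x+\theta\mathbf e+\sum_mw_m(x)\,(\mu_m+\dot\mu_m), \tag{10}$$

where the dot refers to the new time.

**The Path.** In the first unit of time, send mode $m$ from the origin to its home $(0,20\Delta m)$. Then perform each move $(i,j)$ in three phases.

1. In unit time, move mode $j$ to the right by $\Delta$, and then vertically until $\mu_j=\mu_i+\Delta\mathbf e$.
2. Hold all modes still for time $\sqrt\epsilon$.
3. In unit time, return mode $j$ along the same route.

After the last move, hold all modes at home until time $\epsilon$. There is enough time when the constant in $\epsilon\ge M^{CM}$ is large.

By stopping at the corners, the curves can be made smooth with $|\mu_m|+|\dot\mu_m|\le CM\Delta$. In phases 1 and 3, all pairwise distances are at least $\Delta$. During a hold they are at least $20\Delta$, except within the active pair.

**Decoupling.** In phase 2, partition the modes into the block $\{i,j\}$ and singletons. In phases 1 and 3 and in the final hold, use only singletons. For a block $B$, define a reference process by replacing the posterior in Eq. (10) by the posterior conditioned on $B$. The two drifts differ by at most $CM\Delta\sum_{l\notin B}w_l$.

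Write $\gamma_m^\theta=\mathcal N(\mu_m+\theta\mathbf e,I_2)$, and start the reference process from $\gamma_m^\theta$ with $m\in B$. For a singleton, its law remains the moving Gaussian $\gamma_m^\theta$. For the pair, it is the Langevin diffusion with invariant law

$$\nu\propto e^{\theta\,\mathbf e\cdot x}(\pi_i\gamma_i+\pi_j\gamma_j)\propto\pi_i\gamma_i^\theta+e^\lambda\pi_j\gamma_j^\theta .$$

Its initial law is at most $(e/\pi_1)\nu$, so the same bound holds at all later times.

For $l\notin B$ and $m\in B$, we have $w_l\le\sqrt{\pi_l\gamma_l/(\pi_m\gamma_m)}$. With $r=|\mu_l-\mu_m|\ge8\theta$, a Gaussian integral gives

$$\mathbb E_{\gamma_m^\theta}w_l\le\pi_1^{-1/2}e^{-r^2/8+\theta r/2}\le\pi_1^{-1/2}e^{-r^2/16}.$$

Consider a phase of duration $T$ in which distinct blocks are at distance at least $r$. Eq. (2), evaluated along the reference process, bounds the squared distance between the sampler and the reference process by

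$$C\,TM^3\Delta^2\pi_1^{-3/2}e^{-r^2/16}.$$

In phases 1 and 3, $Te^{-r^2/16}\le\epsilon^{-1/64}$. During a hold it is at most $\epsilon\cdot\epsilon^{-25/4}$.

**Mixing of the Pair.** A standard Gaussian convolved with a law supported in a ball of radius $R$ has Poincaré constant at most $e^{4R^2}$ (Bardet et al., 2018, Thm. 1.2). For $\nu$ this is $e^{\Delta^2}=\epsilon^{1/4}$. At the end of phase 2, the reference process therefore has $\chi^2$-divergence at most $(e/\pi_1)\exp(-2\epsilon^{1/4})$ from $\nu$. The mixture weights of $\nu$ are exactly those prescribed by the move $(i,j)$.

**Conclusion.** Each phase thus acts on mixtures of the $\gamma_m^\theta$ as intended, up to an error $C(M/\pi_1)^2\epsilon^{-1/200}$ in total variation. These errors add, because Markov kernels contract total variation. There are $3n_*+1$ phases, and both $n_*$ and $1/\pi_1$ are $M^{O(M)}$. So the total is at most $0.01$ when $\epsilon\ge M^{CM}$ with $C$ large.

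By Eq. (2), the law after the initial unit of time is within $2\theta$ of $\sum_m\pi_m\gamma_m^\theta$. The output is therefore within $0.01+3\theta$ of $\sum_mq_m\gamma_m$. At the final time, rounding to the nearest centroid recovers the label with error probability at most $Me^{-50\Delta^2}$. Hence, for $C$ large,

$$\mathrm{TV}(\hat\rho_1,\rho_1)\ge0.08-0.01-3\theta-2Me^{-50\Delta^2}\ge\tfrac1{20}.\qquad\square$$

### C.3 Proof of Theorem 5

By Eq. (2), we may assume $\epsilon\ge\max(M^2,16)$. By Lemma 7 with $\delta=1/\epsilon$, it suffices to prove $\mathcal W(f)\le CMp\log^2\epsilon$ whenever $p\ge1/\epsilon$.

**Reduction to the Generator.** Apply Lemma 8 to each component with $\pi_m>0$, taking $I=I_\gamma$ and $G=[\epsilon^{-2},1-\epsilon^{-2}]$. By Eq. (7), the flux under that component is at most $\|L\varphi\|_1/\pi_m$. Summing with weights $\pi_m$ and using Eq. (8) gives

$$\mathbb E_t|\nabla\varphi|\le4M\sqrt{\log\epsilon}\,\|L\varphi\|_1+\sqrt2\,\epsilon^{-1}\|\nabla\varphi\|_2 .$$

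By Eq. (4) and Cauchy–Schwarz, the last term contributes at most $\sqrt{p/\epsilon}\le p$ to $\mathcal W(f)$. So do the times outside $\mathcal T=[\epsilon^{-2},t_1-\epsilon^{-2}]$, an interval that may be empty. It remains to prove

$$\epsilon\int_{\mathcal T}\|L\varphi_t\|_1\,\mathrm dt\le Cp\log^{3/2}\epsilon. \tag{11}$$

**The Posterior Covariance.** Let $\Gamma=I_d+\nabla s\succeq0$. This is the covariance of $\mu_m(t)$ given $x_t=x$, and we write $|\Gamma|$ for its operator norm. On the straight path $b=(s+x)/t$, so $\nabla b=\Gamma/t$.

Draw $m,m'$ independently from the posterior given $x_t$. Then $\operatorname{tr}\Gamma=\frac12\mathbb E[|\mu_m-\mu_{m'}|^2\mid x_t]$, and

$$\Pr(m=i,\ m'=j)=\int\frac{\pi_i\gamma_i\,\pi_j\gamma_j}{\rho_t}\le\int\sqrt{\pi_i\gamma_i\,\pi_j\gamma_j}=\sqrt{\pi_i\pi_j}\,e^{-|\mu_i-\mu_j|^2/8}.$$

Jensen's inequality gives $\mathbb E_te^{|\Gamma|/4}\le\sum_{i,j}\sqrt{\pi_i\pi_j}\le M\le\sqrt\epsilon$. With $\Omega=200\log\epsilon$, it follows that

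$$\|\Gamma\|_2\le C\log\epsilon,\qquad\|\Gamma\mathbf 1_{|\Gamma|>\Omega}\|_4\le C\epsilon^{-6}. \tag{12}$$

**Duality on a Short Window.** Fix $t\in\mathcal T$ and put $\sigma=\sigma(t)=\min(t,t_1-t)/\Omega$. Integrals in $\tau$ below run over $[t,t+\sigma]$.

Let $\psi$ solve $D\psi=\epsilon L\psi$ forward from time $t$, starting from a smooth function with bounded derivatives and $|\psi_t|\le1$. It has the same regularity as $\varphi$, and $|\psi|\le1$ throughout. Set

$$B(\tau)=\mathbb E_\tau[\nabla\varphi\cdot\nabla\psi]=-\mathbb E_\tau[\psi L\varphi].$$

The supremum of $|B(t)|$ over the initial functions is $\|L\varphi_t\|_1$.

Differentiate $B$ using $D\nabla g=\nabla Dg-(\nabla b)\nabla g$. The two terms $\pm\epsilon\mathbb E_\tau[L\varphi\,L\psi]$ cancel, leaving

$$B'(\tau)=-\frac2\tau\,\mathbb E_\tau[\nabla\varphi\cdot\Gamma\nabla\psi].$$

Since $|B(t)|\le\sigma^{-1}\int|B|+\int|B'|$ and $\Omega/t\le1/\sigma$,

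$$\epsilon|B(t)|\le\frac{3\epsilon}\sigma\int\mathbb E_\tau\big[|\nabla\varphi||\nabla\psi|\big]\,\mathrm d\tau+\frac{2\epsilon}t\int\mathbb E_\tau\big[|\Gamma|\mathbf 1_{|\Gamma|>\Omega}|\nabla\varphi||\nabla\psi|\big]\,\mathrm d\tau. \tag{13}$$

We bound both terms uniformly in $\psi_t$ and then integrate over $t$.

**The Main Term.** We have $\frac{\mathrm d}{\mathrm d\tau}\mathbb E_\tau[\varphi\psi^2]=-2\epsilon\mathbb E_\tau[\varphi|\nabla\psi|^2]$, so $\epsilon\int\mathbb E_\tau[\varphi|\nabla\psi|^2]\,\mathrm d\tau\le p$. Put $\iota(\tau)=\epsilon\mathbb E_\tau[|\nabla\varphi|^2/\varphi]$. By Cauchy–Schwarz, the first term of Eq. (13) is at most $3\sigma^{-1}(p\int\iota\,\mathrm d\tau)^{1/2}$. Its integral over $\mathcal T$ is at most

$$3\sqrt p\,\Big(\int_{\mathcal T}\frac{\mathrm dt}{\sigma(t)}\Big)^{1/2}\Big(\int_{\mathcal T}\frac1{\sigma(t)}\int_t^{t+\sigma(t)}\iota(\tau)\,\mathrm d\tau\,\mathrm dt\Big)^{1/2}.$$

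The first integral is at most $4\Omega\log\epsilon$. The function $\sigma$ is $\frac12$-Lipschitz, so $\sigma(\tau)/\sigma(t)\in[\frac12,\frac32]$ on each window. Fubini's theorem and Eq. (4) then bound the second integral by $3\int_0^{t_1}\iota\le3p\log\epsilon$. The total is at most $Cp\log^{3/2}\epsilon$.

**The Tail Term.** Integration by parts and $|\psi|\le1$ give

$$\mathbb E_\tau|\nabla\psi|^4=-\mathbb E_\tau\big[\psi\,(|\nabla\psi|^2L\psi+2\nabla\psi\cdot\nabla^2\psi\,\nabla\psi)\big]\le\|\nabla\psi\|_4^2\big(\|L\psi\|_2+2\|\nabla^2\psi\|_2\big).$$

Here the Hessian carries the Frobenius norm. Bochner's identity reads

$$\|\nabla^2\psi\|_2^2=\|L\psi\|_2^2+\mathbb E_\tau[\nabla\psi\cdot(\Gamma-I_d)\nabla\psi]\le\|L\psi\|_2^2+\|\Gamma\|_2\|\nabla\psi\|_4^2 .$$

Together these imply $\|\nabla\psi\|_4^2\le6\|L\psi\|_2+4\|\Gamma\|_2$.

Because $\Gamma\succeq0$, we also have $\frac{\mathrm d}{\mathrm d\tau}\|\nabla\psi\|_2^2\le-2\epsilon\|L\psi\|_2^2$. Multiplying by $\tau-t$ and integrating gives

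$$2\epsilon\int(\tau-t)\|L\psi\|_2^2\,\mathrm d\tau\le\int\|\nabla\psi\|_2^2\,\mathrm d\tau\le\frac1{2\epsilon}.$$

With Eq. (12), this yields $\int(\tau-t)^{1/2}\|\nabla\psi\|_4^2\,\mathrm d\tau\le C\log\epsilon$.

Now apply Hölder's inequality with exponents $(4,2,4)$ in space and Cauchy–Schwarz in time. Using Eq. (12) and $t\ge\epsilon^{-2}$, the second term of Eq. (13) is at most

$$C\epsilon^{-3}\sqrt{\log\epsilon}\,\Big(\int(\tau-t)^{-1/2}\|\nabla\varphi_\tau\|_2^2\,\mathrm d\tau\Big)^{1/2}.$$

By Jensen's inequality, Fubini's theorem and Eq. (4), the last factor has integral at most $1$ over $t\in\mathcal T$. The tail term therefore contributes at most $C/\epsilon\le Cp$. This proves Eq. (11). □

### C.4 Proof of Theorem 6

Part (a) is Thm. 3 with $N=M$ and $\theta=2a_s$. For part (b), put

$$y=\epsilon^\star/M^2,\qquad\Delta^2=\tfrac12\log(1+y),\qquad R=1+M\Delta,\qquad\mu_m(t)=t\Delta\big(m-\tfrac{M+1}2\big).$$

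It suffices to show that $\mathrm{TV}(\hat\rho_1,\rho_1)\ge c\min(1,a_sR)$.

**The Geometry.** Let $F_t$ be the distribution function of $\rho_t$. A point between the extreme centroids is within distance $1+\Delta$ of at least $\min(M,1/\Delta)\ge M/R$ centroids. So $\rho_t\ge ce^{-\Delta^2}/R$ there. Beyond the extreme centroids, the Gaussian Mills ratio bounds the tail mass by $C\rho_t$. Hence, everywhere,

$$\min(F_t,1-F_t)\le H\rho_t,\qquad H=CRe^{\Delta^2}. \tag{14}$$

Since $\sqrt{1+y}\,\log(1+y)\le y$ and $\epsilon^\star\ge1$,

$$RH\le C(1+M^2\Delta^2)\sqrt{1+y}\le C\epsilon^\star. \tag{15}$$

**An Exact Expression for the Bias.** Fix a schedule, and put $u(t)=a_b+a_s\epsilon(t)$. Let $g(x)=\tanh(x/R)$ and $f=(1+g)/2$. Let $\hat\varphi_t(x)$ be the expectation of $f(X_1)$ given $X_t=x$ under the *learned* sampler.

The function $\hat\varphi$ takes values in $[0,1]$. It is nondecreasing in $x$, because a one-dimensional flow with additive noise preserves order. It solves

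$$D\hat\varphi=-\epsilon(t)L\hat\varphi-u\,\partial_x\hat\varphi .$$

Put $Y(t)=\mathbb E_t\partial_x\hat\varphi\ge0$. Then $\frac{\mathrm d}{\mathrm dt}\mathbb E_t\hat\varphi=-uY$, so

$$\mathcal E:=\int_0^1uY\,\mathrm dt=\hat\rho_1(f)-\rho_1(f)\le\mathrm{TV}(\hat\rho_1,\rho_1).$$

**A Dichotomy.** Let $Z(t)=\mathbb E_t[g\hat\varphi]$. By symmetry $\mathbb E_tg=0$. Integration by parts and Eq. (14) then give

$$Z(t)=\int\partial_x\hat\varphi(x)\Big(\int_x^\infty g\rho_t\Big)\mathrm dx\le HY(t).$$

Since $M\ge2$, we have $\mathbb E_1x^2\ge cR^2$ and $\mathbb E_1x^4\le CR^4$. The Paley–Zygmund inequality gives $Z(1)=\frac12\mathbb E_1g^2\ge4c_0$ for an absolute $c_0\in(0,1)$. Using $|b|\le R$ and $0\le g'\le1/R$,

$$Z'=\mathbb E_t[bg'\hat\varphi]+\epsilon(t)\,\mathbb E_t[g'\partial_x\hat\varphi]-u\,\mathbb E_t[g\,\partial_x\hat\varphi]\le1+\Big(1+\frac1{a_sR}\Big)uY .$$

If $(1+1/(a_sR))\,\mathcal E\ge2c_0$, then $\mathcal E\ge c_0\min(1,a_sR)$, as required.

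Otherwise, integrating the last display shows that $Z\ge c_0$ on $[1-c_0,1]$. Hence $Y\ge c_0/H$ on that interval. Since $u\ge a_b$, Eq. (15) gives

$$\mathcal E\ge c_0^2\,a_b/H\ge c\,a_sR .\qquad\square$$
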